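\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cH}{{\mathcal H}}

\title{A Short Proof of the Two-view Embedding Theorem\\ via Dimension Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Johnson and Zhang's theorem that, under a hidden-state assumption, embeddings with which two views predict each other lose no information about the label.
The original proof recovers the posterior of the hidden state from each view with a left inverse and then merges the two posteriors by Bayes' rule.
Our proof needs neither step.
A single dimension count shows that an embedding of one view predicts the other view and the label jointly, and both claims of the theorem follow.
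The assumptions and the conclusions are unchanged.
\end{abstract}

\section{Introduction}

Two-view learning makes use of unlabeled examples that come in two parts, such as a piece of text and the words around it.
Johnson and Zhang \cite{JZ15} train an embedding of one part to predict the other and then pass it to a supervised classifier.
Their justification is the {\em tv-embedding theorem} \cite[Theorem 1]{JZ15}.
It concerns views $X_1$, $X_2$ and a label $Y$ that interact only through a hidden state $h$, and under a rank condition it makes two claims.
First, the embedding of $X_1$ determines $P(Y|X_1)$.
Second, the embeddings of the two views together determine $P(Y|X_1,X_2)$.

Neither claim mentions $h$, yet most of the proof in \cite{JZ15} is spent computing posteriors of $h$.
This raises two questions.
Q1.~Can the first claim be proved without solving for $P(h|X_1)$?
Q2.~Can the second be proved without a separate computation of $P(h|X_1,X_2)$?
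One observation answers both positively: if we {\em attach the label to the second view}, the rank of the prediction problem does not grow.
An embedding that predicts $X_2$ therefore predicts the pair $(X_2,Y)$.
The first claim concerns a marginal of this prediction, and the second concerns a conditional.

\subsection{Preliminary: tv-embeddings \cite{JZ15}}

The views $X_1$ and $X_2$ take values $x_1$ and $x_2$ in finite sets $\cX_1$ and $\cX_2$.
As usual, a statement about a conditional probability is made only where the condition has positive probability.
We accordingly delete values of probability zero from $\cX_1$ and $\cX_2$, which does not change the rank of the matrix $[P(x_1,x_2)]$.
{\em Pairs} $(x_1,x_2)$ of probability zero are allowed.
The label is unrestricted; if it is not discrete, read $y$ below as an event $\{Y\in B\}$.

\begin{definition}[tv-embedding]
\label{def:tv}
We call $f_1$ a tv-embedding (two-view embedding) of $\cX_1$ w.r.t.\ $\cX_2$ when, for some function $g_1$,
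we have $P(x_2|x_1)=g_1(f_1(x_1),x_2)$ for all $x_1$ and $x_2$.
Exchanging the views defines a tv-embedding $f_2$ of $\cX_2$ w.r.t.\ $\cX_1$.
\end{definition}

In other words, each $P(x_2|x_1)$ is a {\em function of $f_1(x_1)$}: it is unchanged when $x_1$ is replaced by a point with the same embedding.

\section{Theory of tv-embedding via dimension counting}
\label{sec:main}

We regard the probability $P(E|x_1)$ of an event $E$ as a vector $P(E|\cdot)$ indexed by $x_1\in\cX_1$, and we ask which events suffice to span all these vectors.

This viewpoint comes from predictive state representations of dynamical systems \cite{LSS01,SJR04}.
There the number of hidden states bounds the dimension spanned by the predictions of all tests, a spanning set of core tests determines the rest, and conditioning on an observation is done by dividing two predictions.
We borrow these ideas.
A resemblance between that literature and two-view feature learning was noted in \cite{TKH20b}.
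The passage from sufficiency in each view separately to joint sufficiency appears in \cite[Section II]{XZ24}, for the dependence between two variables with no additional label.
Our contribution is to apply these ideas to the pair $(X_2,Y)$, which yields the whole tv-embedding theorem.
No result of these studies is assumed below.

The following assumption and theorem are those of \cite{JZ15}.

\begin{assumption}
\label{as:hidden}
There is a hidden variable $h$, with values in a set $\cH$, given which $X_1$, $X_2$, and $Y$ are independent.
Moreover, $[P(x_1,x_2)]$ has rank $|\cH|$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:hidden} hold, and let $f_1$ be a tv-embedding of $\cX_1$ w.r.t.\ $\cX_2$.
Then $P(Y|X_1)=q_1(f_1(X_1),Y)$ for some function $q_1$.
If in addition $f_2$ is a tv-embedding of $\cX_2$ w.r.t.\ $\cX_1$,
then $P(Y|X_1,X_2)=q(f_1(X_1),f_2(X_2),Y)$ for some function $q$.
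\end{theorem}

\begin{proof}
For every event $E$ determined by $(X_2,Y)$, conditional independence gives
\begin{equation}
P(E|x_1)=\sum_{h\in\cH}P(E|h)\,P(h|x_1),
\label{eq:span}
\end{equation}
so the vectors $P(E|\cdot)$ span a space of dimension at most $|\cH|$.
Among them, the vectors $P(x_2|\cdot)$ already span $|\cH|$ dimensions, being the columns of $[P(x_1,x_2)]$ after each row is divided by $P(x_1)$.
Hence every $P(E|\cdot)$ is a linear combination of the $P(x_2|\cdot)$ and, like them, is a function of $f_1(x_1)$.
Taking $E=\{Y=y\}$ gives $q_1$.

It also follows that the numerator and the denominator of
\begin{equation}
P(y|x_1,x_2)=\frac{P(x_2,y|x_1)}{P(x_2|x_1)}
\label{eq:ratio}
\end{equation}
are functions of $f_1(x_1)$.
So $P(y|x_1,x_2)$ stays defined and keeps its value when $x_1$ is replaced by any $x_1'$ with $f_1(x_1')=f_1(x_1)$.
By symmetry, the same holds when $x_2$ is replaced by any $x_2'$ with $f_2(x_2')=f_2(x_2)$.
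Thus $P(y|x_1,x_2)=P(y|x_1',x_2)=P(y|x_1',x_2')$, and this common value defines $q(f_1(x_1),f_2(x_2),y)$.
\end{proof}

Note that attaching the label to the second view proves no more than the theorem requires.
Indeed, the second claim with $f_2$ equal to the identity gives
$P(x_2,y|x_1)=g_1(f_1(x_1),x_2)\,q(f_1(x_1),x_2,y)$,
so $f_1$ must predict the pair $(X_2,Y)$.
The saving comes from establishing this fact first.

\section{Comparison with the previous proofs}

\paragraph{The original proof}
The proof in \cite{JZ15} is the only earlier proof of the full statement that we know of.
(Its precursor \cite{AZ07} treats views that are independent given the label itself.)
It has three stages.
It first applies the left inverse $(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top$ of $\mathbf B=[P(x_2|h)]$ to express $P(h|x_1)$ through $f_1$, and does likewise for the other view.
It then derives the formula
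\begin{equation}
P(h|x_1,x_2)=\frac{P(h|x_1)P(h|x_2)/P(h)}{\sum_{h'}P(h'|x_1)P(h'|x_2)/P(h')}.
\label{eq:merge}
\end{equation}
Finally, each claim has its own calculation that passes from $h$ to $Y$.
In our proof, the dimension count takes the place of the first stage, and the other two stages disappear.
What remains is (\ref{eq:ratio}), the definition of conditional probability, and the replacement of one view at a time.
Table~\ref{tab:compare} summarizes the difference.

\begin{table}[htb]
\begin{center}
\begin{small}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{JZ15} & Section~\ref{sec:main}\\
\hline
Identities that use conditional independence & 4 & 1\\
Posteriors of $h$ that are solved for & $P(h|x_1)$, $P(h|x_1,x_2)$ & none\\
Auxiliary functions constructed & $u$, $t_1$, $\tilde t$ & none\\
Linear algebra & left inverse & dimension count\\
Formula (\ref{eq:merge}) & derived and used & not used\\
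\hline
\end{tabular}
\end{small}
\caption{\small \label{tab:compare}
Ingredients of the two proofs. Steps that follow by exchanging the views are not counted for either.}
\end{center}
\end{table}

\paragraph{Later arguments}
Short arguments of a related kind appear in studies of self-supervised learning; see
\cite[Section 4.1]{TKH20a}, \cite[Section 3.1]{LLSZ20}, and \cite[Section 3]{WXM21}.
Each writes the learned prediction as a full-rank linear image of a posterior given one view, and inverts that map.
They are compact forms of the first stage above and lead quickly to the first claim.
Substituting them into the original proof leaves the work for the second claim in place.
Our count needs only one identity of the same kind, (\ref{eq:span}), and it serves both claims.

\paragraph{Use of the hidden state}
We use $h$ only to bound a dimension.
For this reason our argument, unlike the original one, also applies to some distributions for which no hidden state satisfies Assumption~\ref{as:hidden}.
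The Appendix makes this precise; it is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

This paper proved the tv-embedding theorem in full from one dimension count.
Under the rank condition, the predictions of the second view span the predictions of all events involving that view and the label.
An embedding that preserves the former preserves the latter, and hence their ratios, so the hidden state never has to be recovered.

\appendix

\section{Tv-embedding without Hidden States}

We first state the property of the distribution that the proof actually uses.
Let $Y$ take finitely many values.
For $i=1,2$, arrange the numbers $P(x_1,x_2,y)$ into a matrix $\mathbf M_i$, with rows indexed by $x_i$ and columns by the other two variables.

\begin{proposition}
\label{prop:rank}
Both claims of Theorem~\ref{thm:main} remain true if Assumption~\ref{as:hidden} is replaced by the condition that
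$\mathbf M_1$, $\mathbf M_2$, and $[P(x_1,x_2)]$ have the same rank $r$.
\end{proposition}

\begin{proof}
For an event $E$ determined by $(X_2,Y)$, the vector $P(E|\cdot)$ is a sum of vectors $P(x_2,y|\cdot)$.
These are the columns of $\mathbf M_1$ after each row is divided by $P(x_1)$, so the $P(E|\cdot)$ span at most $r$ dimensions.
The same holds for the other view, using $\mathbf M_2$.
This bound was the only use of (\ref{eq:span}), and the rest of the proof applies with $r$ in place of $|\cH|$.
\end{proof}

Summing columns over $y$ shows that the rank of $\mathbf M_i$ is always at least that of $[P(x_1,x_2)]$.
By (\ref{eq:span}), Assumption~\ref{as:hidden} therefore implies the condition of Proposition~\ref{prop:rank}.
The next proposition shows that the converse fails.

\begin{proposition}
Some distribution satisfies the condition of Proposition~\ref{prop:rank} but not Assumption~\ref{as:hidden}.
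\end{proposition}

\begin{proof}
Let $A_1$ and $A_2$ be uniform bits that agree with probability $2/3$, and let $Y$ be the indicator of $A_1=A_2$.
Put $X_i=(A_i,N_i)$, where $N_1$ and $N_2$ are uniform bits independent of each other and of $(A_1,A_2)$.
A row of $\mathbf M_i$ depends only on the value of $A_i$, so $\mathbf M_i$ has rank at most $2$.
Since $[P(x_1,x_2)]$ contains the submatrix
$\frac1{24}\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$,
all three ranks equal $2$.

Suppose that Assumption~\ref{as:hidden} holds, so that $|\cH|=2$.
Given $h$, the label is both a function of $(X_1,X_2)$ and independent of it, hence constant.
As both labels occur, the two hidden states must be the events $Y=0$ and $Y=1$.
But given $Y=1$, the views share the uniform bit $A_1=A_2$ and are not independent, a contradiction.
\end{proof}

Thus the dimension count covers strictly more distributions than the hidden-state model from which it started.

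\end{document}
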